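# Arbitrary descent curves and a square-root plateau for Column Subset Selection and the Nyström method

Claude

*Autonomous unpublished manuscript*

## Abstract

The best $k$ columns of a matrix approximate it to within a factor $k+1$ of the best rank $k$ error. Dereziński, Khanna and Mahoney showed that this factor, as a function of $k$, can have many peaks separated by valleys. We ask which curves occur, and whether the valleys are unavoidable.

We show that every curve whose $\ell_2$ norm on the sizes up to $k$ is at most $k$, up to logarithmic factors, is approximated arbitrarily well by the curve of a real matrix. The earlier construction gives peaks whose $\ell_1$ norm is about $k$. In particular, the curve need not descend: a single matrix can have approximation factor $\Omega(\sqrt k/\log k)$ at every size. Up to a further logarithmic factor, this plateau persists under exactly exponential spectral decay. For complex matrices it rises to $\Omega(k^{0.543})$. Finally, we construct one-dimensional data on which the optimal Nyström factor for the RBF kernel approaches $2^{s(k)}$, where $s(k)$ is the number of ones in the binary expansion of $k$.

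## 1 Introduction

The Column Subset Selection Problem (CSSP) asks for $k$ columns of a matrix whose span captures as much of the matrix as possible. We study how the quality of the *optimal* subset varies with $k$, so our lower bounds apply to every selection algorithm.

**Definition 1 (CSSP curve).** For a matrix $A$ and a set $S$ of column indices, let $P_S$ be the projection onto the span of those columns, and let $\mathrm{Er}_A(S)=\|A-P_SA\|_F^2$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $A^*A$, and let $\mathrm{OPT}_k=\sum_{i>k}\lambda_i$. The curve of $A$ is
$$\Gamma_A(k)=\min_{|S|=k}\frac{\mathrm{Er}_A(S)}{\mathrm{OPT}_k},\qquad 1\le k<\mathrm{rank}(A).$$

Deshpande et al. (2006) proved that $\Gamma_A(k)\le k+1$, and that this is tight for each fixed $k$. Dereziński, Khanna and Mahoney (2020), henceforth DKM, considered many sizes for the same matrix. Their Theorem 3 gives, for any $0=k_0<k_1<\dots<k_t$ and $\epsilon>0$, a matrix with
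$$\Gamma_A(k_i)\ge(1-\epsilon)(k_i-k_{i-1})\quad\text{for all } i. \tag{1}$$
Combined with their upper bounds, this produces a multiple-descent curve.

Each peak in (1) uses its own group of columns, so the peak heights add up to about $k_t$. If that limitation were inherent, most sizes would have a constant approximation factor, and a user willing to adjust $k$ could always avoid the worst case. Does every matrix have good subset sizes?

**Contributions.** We show that it does not, and that the possible curves are much more varied than (1) suggests.

1. *Arbitrary curves.* Any curve within an $\ell_2$ budget can be prescribed (Theorem 1). This improves (1) for peaks at arbitrary positions (Theorem 2).
2. *Curves without descent.* The factor can be of order $\sqrt k$, up to logarithms, at all sizes at once, even under exponential decay (Corollary 1 and Theorem 3). Complex matrices exceed the square root (Theorem 4).
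3. *An exact curve for the RBF kernel.* We compute a self-similar multiple-descent curve for optimal Nyström landmarks on the line (Theorem 5).

### 1.1 Main results

Throughout, $L(k)=\log_2(2k)$, and $s(k)$ is the number of ones in the binary expansion of $k$. The letters $c,C$ denote positive absolute constants.

**Definition 2 (Attainable curve).** A sequence $r_1,\dots,r_n$ is *attainable* if, for every $\epsilon>0$, some matrix $A$ of rank greater than $n$ satisfies $|\Gamma_A(k)-r_k|\le\epsilon$ for all $k\le n$.

**Theorem 1 (Arbitrary curves).** *There is $c>0$ with the following property. Suppose that $y_1,\dots,y_n\ge0$ satisfy*
$$\Big(\sum_{j\le k}y_j^2\Big)^{1/2}\le \frac{ck}{L(k)^2}\qquad\text{for all }k\le n.$$
*Then every sequence with $1\le r_k\le 1+c\sqrt k/L(k)+y_k$ is attainable by real matrices.*

No regularity is required of $r$. For example, it may alternate between the two ends of its range at consecutive sizes. Taking $y=0$ answers the question above.

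**Corollary 1 (No descent).** *For every $n$, there is a real matrix with $\Gamma_A(k)\ge c\sqrt k/L(k)$ for all $k\le n$.*

We next return to the setting of (1).

**Theorem 2 (Prescribed peaks).** *Let $0=k_0<k_1<\dots<k_t$ and $\epsilon\in(0,1)$. There is a real matrix with*
$$\Gamma_A(k_i)\ge \frac{c\,k_i}{\sqrt t\,L(k_i)^2}\quad\text{for all }i,$$
*and $\Gamma_A(k)\le1+\epsilon$ at every other size $k\le k_t$. If all gaps $k_i-k_{i-1}$ are at least $2^{t+2}$, the lower bound can be replaced by $k_i/16$.*

For $t$ equally spaced sizes in $[n,2n]$, the bound (1) gives heights about $n/t$ after the first peak. Theorem 2 gives $n/\sqrt t$ up to logarithms. For fixed $t$ and large $n$, it gives a constant fraction of the worst case at every peak.

Like the matrices behind (1), these examples have widely separated singular values. However, neither the plateau nor multiple descent requires this. DKM showed that $\lambda_i=(1-\delta)^i$ implies $\Gamma_A(k)=O(1+\delta k)$. The next result shows that even a free choice of $k$ cannot reduce this much below its square root.

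**Theorem 3 (Exponential decay).**

1. **(plateau)** *For $\delta\in(0,\frac12]$ and $n\ge1$, there is a real matrix with $\lambda_i=(1-\delta)^i$ for all $i$ and*
$$\Gamma_A(k)\ge c\sqrt{\delta k}\,/L(n)^{3/2}\quad\text{for all }k\le n.$$
2. **(multiple descent)** *Let $H$ be the orthogonal Sylvester–Hadamard matrix of order $N=2^M$, and let $A=\mathrm{diag}(\sqrt{\lambda_i})\,H$ with $0<\lambda_{i+1}\le\lambda_i/2$. Then $\Gamma_A(k)\ge2^{s(k)}/4$ for all $1\le k<N$, and $\Gamma_A(k)\le2$ when $k$ is a power of two.*

Thus, for the spectrum $\lambda_i=2^{-i}$, the curve in part 2 reaches $(k+1)/4$ at each $k=2^j-1$ and falls to at most $2$ at the next size.

The exponent $1/2$ is not the limit over the complex numbers.

**Theorem 4 (Complex matrices).** *Let $\kappa=\ln6/\ln27\approx0.5436$ and $p=1/(1-\kappa)\approx2.19$. There is $c>0$ with the following property. Suppose that $y_1,\dots,y_n\ge0$ satisfy*
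$$\Big(\sum_{j\le k}y_j^p\Big)^{1/p}\le \frac{ck}{L(k)^{1+2\kappa}}\qquad\text{for all }k\le n. \tag{2}$$
*Then every sequence with $1\le r_k\le1+c\,(k/L(k)^2)^\kappa+y_k$ is attainable by complex matrices.*

We do not prove upper bounds matching these exponents. Section 5 states a conjecture for the real case.

**Connection to polar codes.** Our basic examples are Kronecker powers, whose approximation factors multiply over the digits of $k$. The partial distances of polar codes obey the same rule (Arıkan, 2009; Korada et al., 2010). Our two exponents equal $\ln b!/(b\ln b)$ for $b=2,3$, the exponent of a Reed–Solomon polarization kernel (Mori and Tanaka, 2014). Kronecker powers alone have deep valleys, and much of the proof is devoted to removing them. Appendix A discusses further related work.

### 1.2 The Nyström method

If $K=A^\top A$, then $\mathrm{Er}_A(S)$ is the trace norm error of the Nyström approximation of $K$ with landmarks $S$. All of the results above therefore hold for positive semidefinite matrices, Hermitian ones in the case of Theorem 4. We write $\Gamma_K$ for the corresponding curve.

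DKM observed multiple descent experimentally for the RBF kernel, using k-DPP sampling and greedy selection. We prove that it occurs for the optimal landmarks, already in one dimension.

**Theorem 5 (RBF kernel).** *Let $K$ be the matrix of the kernel $\exp(-(x-x')^2/\sigma^2)$ on the $2^M$ points $\sum_{l<M}z_l\gamma^l$, where $z\in\{0,1\}^M$. Then*
$$\lim_{\gamma\to0^+}\ \lim_{\sigma\to\infty}\Gamma_K(k)=2^{s(k)}\qquad\text{for all }1\le k<2^M.$$

The limiting curve begins $2,2,4,2,4,4,8,2,\dots$, and it equals the worst-case value $k+1$ whenever $k+1$ is a power of two.

## 2 From orthonormal bases to curves

In this section we reduce the problem to constructing an ordered orthonormal basis, which will supply the right singular vectors. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$.

**Definition 3 (Basic vectors and profile).** Let $V\subseteq\mathbb F^N$ be a subspace and $v\perp V$ a unit vector. A vector $f\in v+V$ is *basic* if no nonzero element of $V$ has its support inside $\mathrm{supp}(f)$. Let $\rho(V,v)$ be the least value of $\|f\|^2$ over basic $f$.

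For an orthonormal basis $v_0,\dots,v_{N-1}$, put $V_k=\mathrm{span}(v_0,\dots,v_{k-1})$. We call $v_k$ the vector at *level* $k$, and the sequence $\rho_k=\rho(V_k,v_k)$ the *profile* of the basis.

Any element of $v+V$ with minimal support is basic, and each support carries at most one basic vector. Hence $\rho(V,v)$ is well defined, and it is at least $1$.

**Lemma 1.** *Let $A$ have rows $\sqrt{\lambda_1}\,v_0^*,\dots,\sqrt{\lambda_N}\,v_{N-1}^*$, with $\lambda_1\ge\dots\ge\lambda_N>\lambda_{N+1}=0$. For $1\le k<N$,*
$$\Big(\frac1{\rho_k\lambda_{k+1}}+\frac1{\lambda_k}\Big)^{-1}\le\min_{|S|=k}\mathrm{Er}_A(S)\le\rho_k\lambda_{k+1}+B\lambda_{k+2},$$
*where $B$ depends only on the basis.*

For $\lambda_i=\tau^i$ and $\tau\to0$, the curve therefore converges to the profile. We can also lower the curve at each size independently, by appending short columns that are useful at that size only.

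**Lemma 2.** *If an orthonormal basis of $\mathbb F^N$, with $N>n$, satisfies $\rho_k\ge r_k\ge1$ for $1\le k\le n$, then $r_1,\dots,r_n$ is attainable over $\mathbb F$.*

Both lemmas are proved in Appendix B. It remains to build bases with large profiles.

## 3 Lower bounds

We treat the two fields together. Set $b=2$ for $\mathbb F=\mathbb R$ and $b=3$ for $\mathbb F=\mathbb C$, and put
$$\kappa=\frac{\ln b!}{b\ln b},\qquad p=\frac1{1-\kappa},\qquad\psi(k)=\Big(\frac k{L(k)^2}\Big)^\kappa.$$
For $b=2$, condition (2) is the hypothesis of Theorem 1. Lemmas 3–6 are proved in Appendix C.

The first tool describes what happens when we mix vectors that live on disjoint blocks of coordinates.

**Lemma 3.** *Fix $t$ disjoint blocks of coordinates. On block $a$, let $W_a$ be a subspace and $w_a\perp W_a$ a unit vector. Let $W'$ be a subspace supported outside these blocks. Write $Jh=\sum_ah_aw_a$ for $h\in\mathbb F^t$. Given a subspace $U\subseteq\mathbb F^t$ and a unit vector $u\perp U$, set*
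$$V=W'\oplus W_1\oplus\dots\oplus W_t\oplus JU,\qquad v=Ju.$$
*The basic vectors of $(V,v)$ are exactly the sums $\sum_ah_af_a$ with $h$ basic for $(U,u)$ and each $f_a$ basic for $(W_a,w_a)$. Consequently,*
$$\rho(V,v)=\min_{h\text{ basic}}\ \sum_a\rho(W_a,w_a)\,|h_a|^2.$$

The case $t=1$ shows that interleaving bases on disjoint blocks preserves their profile values.

The lemma also handles Kronecker products. Take $t$ copies of a basis $(w_j)$ and a basis $(u_l)$ of $\mathbb F^t$, and put $u_l\otimes w_j$ at level $jt+l$. The profile at that level is the product of the two profiles at levels $j$ and $l$.

For $b\in\{2,3\}$, the Fourier basis of $\mathbb F^b$ has profile $\rho_j=j+1$. At level $0$ this is trivial. At level $1$, a basic vector $v_1+\alpha v_0$ must have a zero coordinate, which forces $|\alpha|=1$. At level $b-1$, a basic vector has one nonzero entry, of modulus $\sqrt b$. The Kronecker powers of this basis, which we call *Fourier powers*, therefore have profile
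$$\pi(k)=\prod_l(1+d_l),\qquad\text{where }k=\sum_ld_lb^l\text{ in base }b. \tag{3}$$

To fill the valleys of $\pi$, we use the geometric mean decomposition (Horn, 1954; Jiang et al., 2005) in the following form.

**Lemma 4.** *Let $\beta_1,\dots,\beta_t>0$ have geometric mean $g$. There is a real orthonormal basis $u_0,\dots,u_{t-1}$ such that $\sum_a\beta_a|h_a|^2\ge g$ for every $l$ and every $h\in u_l+\mathrm{span}_{\mathbb F}(u_0,\dots,u_{l-1})$.*

We will output a new basis one vector at a time, drawing on auxiliary bases that occupy disjoint blocks. An auxiliary basis *is at level $j$* if the span of the output so far is the direct sum of its own $V_j$ and a subspace supported off its block.

A **round** on $t$ auxiliary bases takes their current vectors $w_1,\dots,w_t$ and outputs $Ju_0,\dots,Ju_{t-1}$, where Lemma 4 is applied to their current profile values. By Lemma 3, *every vector output in the round has profile value at least the geometric mean of those values*. After the round, each of the $t$ bases has advanced by one level.

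Suitable shifts keep this geometric mean large at all times. For $m\ge1$, define
$$t_m=bm+1,\qquad o_{m,a}=\Big\lfloor\frac{a\,b^m}{t_m}\Big\rfloor\ \ (0\le a<t_m),\qquad g_m=(b!)^{m^2/(t_m+1)}.$$
Note that $g_m\ge g_1>1$ and $g_m\ge b^{\kappa(m-1)}$.

**Lemma 5.** *For every integer $j\ge0$, we have $\prod_{a}\pi(j+o_{m,a})\ge(b!)^{m^2}$.*

A first consequence is a supply of consecutive high values.

**Lemma 6.** *For every integer $T\ge1$ and real $\theta\ge1$, there is an orthonormal basis of dimension at most $C\big(T+\theta\,T^{1/p}L(T)^\kappa\big)$ whose profile is at least $\theta$ on $T$ consecutive levels.*

We call such a basis a *burst*, and those $T$ levels its *high levels*. The levels before them may have small profile values. The main construction hides these inside rounds, one per round.

**Proposition 1.** *If $c$ is small enough and (2) holds, there is an orthonormal basis of $\mathbb F^N$, with $N>n$, such that*
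$$\rho_k\ge\theta_k:=1+c\,\psi(k)+y_k\qquad\text{for }1\le k\le n.$$

*Proof.* The constants $C$ below do not depend on $c$.

**Step 1: the main sequence.** Put $R_m=2t_{m+1}b^{m+1}$. For $m\ge1$, *batch $m$* consists of $t_m$ Fourier powers, each of dimension greater than $b^m+R_m$. The batch is *ready* when copy $a$ is at level $o_{m,a}$ for every $a$. Getting it ready takes at most $t_mb^m$ single advances.

Batch $0$ is one such Fourier power, with $t_0=1$, $o_{0,0}=1$ and $g_0=\sqrt2$. We output its first vector, which makes it ready.

We then run stages $m=0,1,2,\dots$. Stage $m$ consists of $R_m$ rounds, each on the $t_m$ copies of batch $m$ and one *extra* basis. At most half of the extra places are needed to get batch $m+1$ ready. The remaining places, at least $R_m/2$ of them, are *free* and may advance any other auxiliary bases. An unused place takes a new one-dimensional block.

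The extra basis has profile value at least $1$. By Lemma 5, every vector of stage $m\ge1$ thus has profile value at least $g_m$. The same holds for $m=0$, since $\pi(j)\ge2$ for $j\ge1$.

Let $n_m$ be the number of vectors output by the end of stage $m$. Then $n_m\asymp(m+1)^2b^m$. Number the vectors from $0$. If vector $j\ge1$ belongs to stage $m$, then $j\asymp n_m$, so $\psi(j)\asymp b^{\kappa m}\le C(g_m-1)$. Hence there is an absolute $c_0>0$ such that, however the free places are used,
$$\text{vector } j \text{ has profile value at least }1+2c_0\psi(k)\quad\text{whenever }k\ge1,\ \ k/2\le j\le k. \tag{4}$$

**Step 2: the high sizes.** Take $c\le\min(c_0,1)$, and call $k$ *high* if $y_k>c_0\psi(k)$. If $k$ is not high, then $\theta_k\le1+2c_0\psi(k)$. If $k$ is high, then $\theta_k\le Cy_k$, because $\psi$ is bounded away from zero.

Let $I_q=[2^q,2^{q+1})\cap[1,n]$, and write $Q=2^q$ and $\ell=q+1$. By (2),
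$$\Big(\sum_{k\in I_q}y_k^p\Big)^{1/p}\le\frac{2cQ}{\ell^{1+2\kappa}}.$$
Every high $k\in I_q$ has $y_k\ge(Q/\ell^2)^\kappa/C$. Since $p(1-\kappa)=1$, the number of high sizes in $I_q$ is at most $Cc^pQ/\ell^p\le CcQ/\ell$. For small $c$, it follows that at most $k/2$ of the sizes up to $k$ are high. It also follows that $I_q$ contains no high size unless $Q\ge2n_0$.

Group the high sizes of $I_q$ by the integer $i$ with $2^i\le\theta_k<2^{i+1}$. There are at most $C\ell$ groups. For a group with $T_i$ members, take a burst with $T=T_i$ and $\theta=2^{i+1}$. By Hölder's inequality, these bursts have total dimension at most
$$C\sum_iT_i+C\ell^\kappa\sum_i2^iT_i^{1/p}\le\frac{CcQ}\ell+C\ell^{2\kappa}\Big(\sum_i2^{ip}T_i\Big)^{1/p}\le\frac{CcQ}{\ell}. \tag{5}$$

**Step 3: assembly.** For each $I_q$ containing a high size, let $m$ be the largest index with $n_m\le Q/2$. Then $n_m\asymp Q$. So $R_m\ge Q/(C\ell)$, and each $m$ arises from at most $C$ values of $q$. By (5), for small $c$ the free places of stage $m$ suffice to advance all the associated bursts to their first high levels.

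Now fill positions $k=0,1,\dots,n$. If $k$ is high, output the next vector of its burst. Otherwise, output the next vector of the main sequence.

Before a high position $k\in I_q$, at least $Q/2$ main vectors have been output. All rounds involving its burst are therefore complete, and Lemma 3 gives $\rho_k\ge\theta_k$.

Any other position $k\ge1$ receives main vector number $j\in[k/2,k]$. The inserted burst vectors are supported outside the blocks of its round, so they only enlarge $W'$ in Lemma 3. Thus (4) gives $\rho_k\ge\theta_k$.

Only finitely many blocks have been used. We finish by extending the $n+1$ vectors to an orthonormal basis on those blocks. ∎

**Proof of Theorems 1 and 4.** Apply Lemma 2 to the basis from Proposition 1, with $b=2$ and $b=3$ respectively. ∎

**Proof of Theorem 2.** Put $y_{k_i}=c'k_i/(\sqrt t\,L(k_i)^2)$, and $y_k=0$ at the other sizes. Since $j/L(j)^2\le Ck/L(k)^2$ for $j\le k$, Theorem 1 applies to $r_k=1+y_k$ when $c'$ is small. This gives the first claim.

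Now suppose that all gaps are at least $2^{t+2}$. Consider an interval $[2^q,2^{q+1})$ containing $t'\ge1$ of the sizes $k_i$. Take a real Fourier power of dimension $2^M$, where $M=q-2\ge t$. Assign to those sizes, in increasing order, its levels $2^M-1-2^l$ for $l=t'-1,\dots,0$. By (3), each of them has profile value $2^{q-3}>k_i/16$.

Fewer than $2^t$ levels lie between two consecutive assigned levels, so they fit in the corresponding gap. The levels before the first assigned one number fewer than $2^{q-2}$, and we place them in $[2^{q-1},2^q)$. There is room, because the basis for $q-1$, if any, takes at most $2^{q-3}$ positions there. Fill the unused positions with new coordinate vectors. Lemma 3 preserves the profile values, and Lemma 2 completes the proof. ∎

## 4 Examples with exponential decay

We now prove Theorem 3. The point is that the lower bound in Lemma 1 needs only a polynomial gap between consecutive eigenvalues.

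**Proof of Theorem 3, part 1.** Let $d=\lceil1/\delta\rceil$ and $t=d\lceil L(n)\rceil$, so that $(1-\delta)^t\le1/n$. Take $t$ disjoint copies of the real basis from Proposition 1 with $y=0$. Give level $j$ of copy $a\in\{1,\dots,t\}$ the eigenvalue $(1-\delta)^{jt+a}$. The resulting matrix is block diagonal, so the errors of its blocks add.

If $k<4t$, the claim follows from $\Gamma_A(k)\ge1$. Otherwise, let $S$ have size $k$, with $k_a$ columns in block $a$. Let $m_a$ be the number of the eigenvalues $\lambda_1,\dots,\lambda_{k+d}$ that belong to block $a$. Then $\sum_a(m_a-k_a)=d$ and $k/(2t)\le m_a-1\le n$. The $m_a$th eigenvalue of block $a$ is at least $\lambda_{k+d}\ge\lambda_{k+1}/4$, and the preceding one is at least $n$ times larger. Also, $\mathrm{OPT}_k\le\lambda_{k+1}/\delta$.

If $k_a\le m_a-2$ for some $a$, that block has error at least $n\lambda_{k+1}/4$. The approximation factor is then at least $\delta n/4\ge\sqrt{\delta k}/4$.

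Otherwise, at least $d$ blocks have $k_a=m_a-1$. By Lemma 1, each of them has error at least $\frac18\min(\rho_{k_a},n)\lambda_{k+1}$. Since
$$\rho_{k_a}\ge \frac{c\sqrt{k/(2t)}}{L(n)}\ge \frac{c'\sqrt{\delta k}}{L(n)^{3/2}},$$
summing over these blocks proves the claim. ∎

**Proof of Theorem 3, part 2.** The rows of $H$ form the real Fourier power, so $\rho_j=2^{s(j)}$. In dimension two, every basic vector has $\ell_1$ norm $\sqrt2$. By Lemma 3 and induction, every basic vector $f$ for $H$ has $\|f\|_1=\sqrt N$. Hence $|\langle f,v_i\rangle|\le1$ for all $i$.

Let $|S|=k$. The proof of Lemma 1 provides a basic vector $f$, at some level $j\le k$, that vanishes on $S$. Inequality (6) of that proof gives
$$\mathrm{Er}_A(S)\ge\frac{2^{s(j)}}{\sum_{i\le j+1}\lambda_i^{-1}}\ge2^{s(j)-1}\lambda_{j+1}\ge2^{s(j)+k-j-1}\lambda_{k+1}\ge2^{s(k)-1}\lambda_{k+1}.$$
The lower bound follows because $\mathrm{OPT}_k\le2\lambda_{k+1}$.

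If $k$ is a power of two, let $S$ be the first $k$ coordinates. Restriction to $S$ is injective on $V_k$. For $i\ge k$, the vector $v_i-v_{i\bmod k}$ vanishes on $S$ and has squared norm $2$. Inequality (7) of the same proof gives $\mathrm{Er}_A(S)\le2\,\mathrm{OPT}_k$. ∎

## 5 Conclusions and open problems

The valleys of the multiple-descent curve are not forced. Within an $\ell_2$ budget the optimal approximation factor can follow any curve, and it can stay polynomially large at all sizes, even under exponential decay. No selection rule can therefore guarantee a constant factor merely by choosing the size within a range $[n,2n]$.

We have not determined the height of the highest plateau. For real profiles, we propose the following analogue of Hadamard's determinant bound.

**Conjecture 1.** *Every orthonormal basis of $\mathbb R^N$ satisfies $\prod_{k=0}^{N-1}\rho_k\le N^{N/2}$.*

By (3), Sylvester–Hadamard bases give equality. The complex Fourier basis of dimension three has product $6>3^{3/2}$, so a proof must use the field.

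The conjecture holds if, for each $k$, all nonzero $k\times k$ minors of $[v_0,\dots,v_{k-1}]$ have the same absolute value $D_k$. To see this, choose a minimizer $f$ of $\|f\|_1$ over $v_k+V_k$ with smallest support. It is basic. Otherwise the real $\ell_1$ norm would be locally affine, hence constant, along some direction in $V_k$, and moving in that direction would create another zero. By Cramer's rule, the nonzero entries of $f$ are $\pm D_{k+1}/D_k$. Therefore
$$\rho_k\le\|f\|_1\|f\|_\infty\le\sqrt N\,D_{k+1}/D_k,$$
and the product telescopes, with $D_0=D_N=1$.

## A Additional related works

*Lower bounds for the CSSP* usually fix the target rank before choosing the matrix (Deshpande et al., 2006; Guruswami and Sinop, 2012; Boutsidis et al., 2014). Epperly et al. (2026) give a recent survey, and Amsel et al. (2026, Section 4.2) ask about the worst case for a fixed spectrum and a fixed size. The closest work to ours is DKM, who place one simplex on each of several orthogonal subspaces. Our constructions reuse the same columns at many sizes. We know of no earlier published bound that is polynomial in $k$ at every size.

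*Sampling numbers* are an operator norm counterpart of the CSSP error. Hinrichs et al. (2021) and Krieg and Vybíral (2023) prove lower bounds for them along entire sequences of sizes. Their gaps come from slowly decaying spectral tails, which the benchmark $\mathrm{OPT}_k$ already includes.

*Prescribed descent curves* were constructed by Chen et al. (2021) for the generalization error of linear regression. Theorem 1 is a statement of the same kind for a deterministic optimum, with a different proof.

*Interpolation* underlies Definition 3. The number $\rho(V,v)$ is the best loss ratio obtained by solving a least squares problem exactly on $\dim V$ of its equations. Dereziński and Warmuth (2018) study its average under volume sampling. The flat limit used in Appendix D is standard (Barthelmé and Usevich, 2021). Binary digits also govern the norms of orthogonal polynomials on thin Cantor sets (Alpan and Goncharov, 2016).

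## B Proofs omitted from Section 2

**Proof of Lemma 1.** Suppose that $f=\sum_i\alpha_iv_i\ne0$ vanishes on $S$. The vector $x=(\alpha_i/\sqrt{\lambda_{i+1}})_i$ satisfies $A^*x=f$, so it is orthogonal to the columns in $S$. Hence
$$\mathrm{Er}_A(S)\ge\frac{\|A^*x\|^2}{\|x\|^2}=\frac{\|f\|^2}{\sum_i|\alpha_i|^2/\lambda_{i+1}}. \tag{6}$$

Given $|S|=k$, let $j$ be the least index for which some nonzero $f\in V_{j+1}$ vanishes on $S$. Counting dimensions gives $j\le k$. By minimality we can scale $f$ into $v_j+V_j$, and it is then basic.

If $j<k$, the right side of (6) is at least $\lambda_k$. If $j=k$, its denominator is at most $1/\lambda_{k+1}+\|f\|^2/\lambda_k$, and $\|f\|^2\ge\rho_k$. This proves the lower bound.

For the upper bound, let $S$ be any set of size $k$ such that restriction to $S$ is injective on $V_k$. For $i\ge k$, let $f_i$ be the unique element of $v_i+V_k$ that vanishes on $S$. For $i<k$, let $f_i=0$. Let $E$ be the matrix with rows $\sqrt{\lambda_{i+1}}f_i^*$.

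The rows of $A-E$ are adjoints of vectors in $V_k$. Every column of $A-E$ is therefore a combination of its columns in $S$, and those agree with the columns of $A$. Thus
$$\mathrm{Er}_A(S)\le\|E\|_F^2=\sum_{i\ge k}\lambda_{i+1}\|f_i\|^2. \tag{7}$$

Now take a basic $f$ at level $k$ with $\|f\|^2=\rho_k$. Restriction to its zero set is injective on $V_k$, so that set contains an $S$ as above. For this $S$ we have $f_k=f$, and (7) gives the upper bound. ∎

**Proof of Lemma 2.** Fix $\epsilon>0$ and put $z_l=r_l-1+\epsilon/2>0$. Take $\tau\in(0,1)$ with $\tau z_l<1$ for all $l$. Let $A_0$ be the matrix of Lemma 1 with $\lambda_i=\tau^i$ and rows indexed $1,\dots,N$, together with a zero row indexed $0$. For $1\le l\le n$, define
$$u_l=\sqrt{1-\tau z_l}\;e_l+\sqrt{\tau z_l}\;e_0.$$
Form $A$ by appending, for each $l$, a group of $l$ columns: $\eta u_l$, and $\eta(u_l+\eta e_i)$ for $1\le i<l$.

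We first let $\eta\to0$. The contribution of the new columns to any error, and to $\mathrm{OPT}_k$, tends to zero. The directions of the columns in group $l$ tend to $u_l$. So a set of size $k$ that meets group $l$ has, in the limit, error at least the best rank $k-1$ error of $(I-u_lu_l^*)A_0$. The squared singular values of this matrix are the $\lambda_i$ with $i\ne l$, together with $z_l\lambda_{l+1}$.

If $l\ne k$, the $k$th largest of these is at least $\min(1,z_l)\lambda_k$. The approximation factor is then at least $(1-\tau)\min(1,z_l)/\tau$.

If $l=k$, the best rank $k-1$ error is $z_k\lambda_{k+1}+\mathrm{OPT}_k$. Group $k$ attains this value in the limit, because its columns span $u_k,e_1,\dots,e_{k-1}$.

Sets that meet no group are covered by Lemma 1. Letting $\tau\to0$, we conclude that $\Gamma_A(k)$ approaches $\min(\rho_k,1+z_k)$. This number lies in $[r_k,r_k+\epsilon/2]$. ∎

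## C Proofs omitted from Section 3

**Proof of Lemma 3.** Every $f\in v+V$ has the form $f'+\sum_a(h_aw_a+\xi_a)$, with $f'\in W'$, $\xi_a\in W_a$ and $h\in u+U$.

Suppose that $f$ is basic. Then $f'=0$, since $f'$ lies in $V$ and is supported inside $\mathrm{supp}(f)$. Likewise, $\xi_a=0$ whenever $h_a=0$. If $h_a\ne0$, then $f_a=w_a+\xi_a/h_a$ is basic, because $W_a\subseteq V$. Finally, let $h'\in U$ be supported inside $\mathrm{supp}(h)$. Then $\sum_ah'_af_a$ lies in $V$ and is supported inside $\mathrm{supp}(f)$. It must vanish, so $h'=0$ and $h$ is basic.

Conversely, let $f=\sum_ah_af_a$ with $h$ and all $f_a$ basic. Let $g\in V$ be supported inside $\mathrm{supp}(f)$. Its part $g_a$ on block $a$ lies in $h'_aw_a+W_a$, for some $h'\in U$. If $h_a=0$, then $g_a=0$, so $h'_a=0$. Since $h$ is basic, $h'=0$. Each $g_a$ then lies in $W_a$ and is supported inside $\mathrm{supp}(f_a)$, so $g=0$. ∎

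**Proof of Lemma 4.** Passing to real parts, it suffices to consider real $h$. We prove the statement for any real positive definite form $G$ of determinant $g^t$ on a Euclidean space of dimension $t$.

The number $g$ lies between the extreme eigenvalues of $G$, so some unit vector $u_0$ has $G(u_0)=g$. On $u_0^\perp$, the form $G'(h)=\min_\alpha G(h+\alpha u_0)$ is a Schur complement and has determinant $g^{t-1}$. Induction applied to $G'$ supplies $u_1,\dots,u_{t-1}$. ∎

**Proof of Lemma 5.** Fix $1\le l\le m$. We have $j+o_{m,a}=\lfloor j+ab^m/t_m\rfloor$. Its digit of weight $b^{l-1}$ equals $d$ exactly when the fractional part of $j/b^l+ab^{m-l}/t_m$ lies in $[d/b,(d+1)/b)$.

Since $b$ and $t_m$ are coprime, these fractional parts form $t_m$ equally spaced points on the circle as $a$ varies. Each of the $b$ arcs contains at least $\lfloor t_m/b\rfloor=m$ of them. This digit position therefore contributes at least $(b!)^m$ to the product. There are $m$ such positions, and all other digits contribute factors of at least $1$. ∎

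**Proof of Lemma 6.** Let $m\ge1$ be least with $t_mb^m\ge T$. Then $t_mb^m\le CT$ and $t_m\le CL(T)$. Let $d\ge0$ be the least integer with $b^dg_m\ge\theta$.

Take $t_m$ Fourier powers of dimension $b^{m+1+d}$. For each $a$, output the vectors of copy $a$ below level $(b^d-1)b^{m+1}+o_{m,a}$. Then run $b^m$ rounds on all the copies, and finally output the remaining vectors.

In round $j\in\{0,\dots,b^m-1\}$ we have $j+o_{m,a}<b^{m+1}$. The top $d$ digits of each current level thus equal $b-1$, and copy $a$ has profile value $b^d\pi(j+o_{m,a})$. By Lemma 5, all $t_mb^m$ vectors output in the rounds have profile value at least $b^dg_m\ge\theta$.

The dimension is $t_mb^{m+1+d}$. If $d=0$, this is at most $CT$. Otherwise $b^d\le b\theta/g_m\le C\theta b^{-\kappa m}$, and the dimension is at most
$$C\theta\,t_m^\kappa\,(t_mb^m)^{1-\kappa}\le C\theta\,L(T)^\kappa\, T^{1/p}.\qquad∎$$

## D Proof of Theorem 5

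**The limit in $\sigma$.** Fix $\gamma<1/2$, so that the points are distinct. Put $\tau=2/\sigma^2$ and
$$\Delta(S)=\prod_{\{x,x'\}\subseteq S}(x-x')^2,\qquad Z_k=\sum_{|S|=k}\Delta(S).$$
The kernel equals $e^{-x^2/\sigma^2}e^{-x'^2/\sigma^2}\sum_l\tau^l(xx')^l/l!$. For $|S|=k$, the Cauchy–Binet formula gives
$$\det K_{S,S}\sim\frac{\tau^{k(k-1)/2}}{\prod_{l<k}l!}\,\Delta(S)\qquad(\tau\to0).$$

Summing over $S$ gives the elementary symmetric polynomial $e_k$ of the eigenvalues. It lies between $\lambda_1\cdots\lambda_k$ and a fixed multiple of that product, so $\lambda_{k+1}\asymp\tau^k$. It follows that $e_k\sim\lambda_1\cdots\lambda_k$ and $\mathrm{OPT}_k\sim e_{k+1}/e_k$.

The Nyström error of $S$ is $\sum_{x\notin S}\det K_{S\cup x,S\cup x}/\det K_{S,S}$. Therefore
$$\lim_{\sigma\to\infty}\Gamma_K(k)=\frac{Z_k}{Z_{k+1}}\,\min_{|S|=k}F(S),\qquad F(S)=\sum_{x\notin S}\prod_{x'\in S}(x-x')^2. \tag{8}$$

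**The limit in $\gamma$.** View the points as the leaves of the binary tree of prefixes of $z$. If two distinct leaves have $d$ common ancestors other than the root, their distance is asymptotic to $\gamma^d$.

For a node $u$, let its *count* $n_u$ be the number of leaves of $S$ in its subtree. Then
$$\Delta(S)\sim\gamma^{2E(S)},\qquad E(S)=\sum_{u\ne\text{root}}\binom{n_u}2.$$
The term of $x$ in $F(S)$ is asymptotic to $\gamma^{2U(x)}$, where $U(x)$ is the sum of the counts on the path to $x$, excluding the root.

Put $k_l=\lfloor k/2^l\rfloor$ and $U_0=\sum_{l=1}^Mk_l$. Call a set *balanced* if its counts at each depth differ by at most one. For sets of size $k$ or $k+1$, this means that all counts at depth $l$ lie in $\{k_l,k_l+1\}$.

Call a path from the root to a leaf *light* if it always moves to a child of smallest count. For any $S$ of size $k$, a light path has count at most $k_l$ at depth $l$. Since $k_M=0$, it ends outside $S$.

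If some light path has a count below $k_l$ at some depth $l$, then $F(S)/\gamma^{2U_0}\to\infty$. Otherwise, light paths branch exactly at the depths $l<M$ where $k_l$ is even. There are then $2^{M-s(k)}$ of them, and each contributes asymptotically $\gamma^{2U_0}$.

A balanced $S$ is in the second case, and all its other paths have $U(x)>U_0$. Adding the endpoint of a light path keeps it balanced, so balanced sets of every size exist by induction. We obtain
$$\min_{|S|=k}F(S)\sim2^{M-s(k)}\gamma^{2U_0}. \tag{9}$$

By strict convexity of $\binom n2$, the balanced sets are exactly the minimizers of $E$ among sets of their size. The minimum increases by $U_0$ from size $k$ to size $k+1$. Writing $B_k$ for the number of balanced sets of size $k$, we get
$$Z_k/Z_{k+1}\sim\gamma^{-2U_0}B_k/B_{k+1}. \tag{10}$$

Finally, we count the nested pairs of balanced sets of sizes $k$ and $k+1$ in two ways. A balanced set of size $k$ extends in $2^{M-s(k)}$ ways, one for each light path.

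From a balanced set of size $k+1$, a leaf can be removed exactly when its path has count $k_l+1$ at every depth $l$. A node with count $k_l+1$ has two children with count $k_{l+1}+1$ if $k_l$ is odd, and one otherwise. So there are $2^{s(k)}$ removable leaves, and
$$B_k\,2^{M-s(k)}=B_{k+1}\,2^{s(k)}.$$
Substituting this identity, (9) and (10) into (8) gives the limit $2^{s(k)}$. ∎
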